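\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section} \allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bH}{\mathbf{H}}

\begin{document}

\title{On the waist of isotropic convex bodies and the covariance matrix in stochastic localization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Klartag raised the question whether every convex body in $\R^n$ has a linear image of volume one on which each continuous map to $\R^k$ has a fiber of $(n-k)$-dimensional Minkowski content at least $c^k$. We prove this for the isotropic position with $c$ replaced by $c(\log\log(e^en/k))^{-2}$. We also prove the corresponding bound for small neighborhoods of a fiber under any isotropic log-concave measure. The main tool is an estimate for the exterior powers of the covariance process in a controlled stochastic localization.
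\end{abstract}

{\small\noindent\textbf{AMS Subject Classification: Primary 52A23; Secondary 60H30, 53C23}}

\section{Introduction}

Let $\mu$ be a probability measure on $\R^n$ with a log-concave density. We say that $\mu$ is isotropic when it has mean zero and covariance $\Id$. For $\theta\in\R^n$ and a matrix $B\geq0$, put
\begin{align}
\mu_{\theta,B}(dx)=Z(\theta,B)^{-1}e^{\langle\theta,x\rangle-\langle Bx,x\rangle/2}\mu(dx),\label{tilt}
\end{align}
where $Z(\theta,B)$ normalizes the mass to one. Write $a$ and $A$ for the barycenter and the covariance matrix of this measure. Eldan's stochastic localization \cite{E13} is a random motion $(\theta_t,B_t)$ in the family (\ref{tilt}).

For the version $B_t=t\Id$ of Lee and Vempala \cite{LV24}, Guan \cite{G25} bounded the expected number of eigenvalues of $A_t$ above $8/3$ by $2ne^{-c/\sqrt t}$, sharpening \cite{G24}. He also noted that the conjecture of Kannan, Lov\'asz and Simonovits (KLS) gives the exponent $c/t$. That conjecture has since been proved \cite{SZ26,BKL26,BK26}. On the other hand, the product measures in the appendix of \cite{G25} have about $k$ eigenvalues of order $\log(n/k)$ at time $1/\log(n/k)$. No improvement of the tail estimates can remove them.

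The $k$ largest eigenvalues are the ones that matter for waist inequalities in codimension $k$. For $\Sigma\subset\R^n$, let $\Sigma_r$ be its closed Euclidean $r$-neighborhood, and let
\[
\mathrm{Vol}^*_{n-k}(\Sigma)=\liminf_{r\to0}\frac{\mathrm{Vol}_n(\Sigma_r)}{\omega_kr^k},
\]
where $\omega_k$ is the volume of the unit ball of $\R^k$. Gromov \cite{G03} proved that every continuous $f:\R^n\to\R^k$ has a fiber whose neighborhoods have at least the Gaussian measure of those of a linear subspace of codimension $k$. Klartag \cite{K17} proved that every convex body has a linear image $K$ of volume one such that every continuous $f:K\to\R^k$ has a fiber with $\mathrm{Vol}^*_{n-k}\geq c^{n-k}$. He raised the possibility that in fact
\begin{align}
\sup_{y\in\R^k}\mathrm{Vol}^*_{n-k}(f^{-1}(y))\geq c^k,\qquad 1\leq k\leq n,\label{conj}
\end{align}
and pointed out that this would imply both Bourgain's slicing conjecture and the KLS conjecture.

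We prove (\ref{conj}) up to a doubly logarithmic factor in the constant. Set
\[
\ell=\log\log(e^en/k)\geq1.
\]

\begin{theorem}\label{main}
There is a universal constant $c>0$ with the following property. Let $1\leq k\leq n$, let $\mu$ be an isotropic log-concave probability measure on $\R^n$, and let $f$ be a continuous map from its support to $\R^k$. Then some fiber $\Sigma=f^{-1}(y)$ satisfies
\begin{align}
\mu(\Sigma_r)\geq\Big(\frac{c\,r}{\ell^2\sqrt k}\Big)^k,\qquad 0<r\leq\ell^2\sqrt k.\label{waist}
\end{align}
\end{theorem}

\begin{corollary}\label{body}
Let $K\subset\R^n$ be a convex body of volume one whose covariance matrix is scalar. For $1\leq k\leq n$, every continuous $f:K\to\R^k$ has a fiber with
\[
\mathrm{Vol}^*_{n-k}(f^{-1}(y))\geq(c/\ell^2)^k.
\]
\end{corollary}

Apart from the factor $\ell^2$, the estimate (\ref{waist}) is optimal for each $\mu$. Indeed, the slicing theorem \cite{KL25} gives $\mu(\Sigma_r)\leq(Cr/\sqrt k)^k$ for all fibers of an orthogonal projection of rank $k$. When $k=o(n)$, Corollary \ref{body} replaces Klartag's bound $c^{n-k}$ by one of the form $e^{-o(n)}$. For $k=1$ the KLS theorem gives a constant in place of $\ell^2$. The sharp inequality for the cube is in \cite{K17}. Neighborhoods measured by the body itself are treated in \cite{K17,AK17}, and Akopyan, Hubard and Karasev \cite{AHK16} ask which isotropic bodies have the smallest waist. We do not settle (\ref{conj}) itself.

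Gromov's method decomposes $\mu$ into $k$-dimensional pieces, called pancakes, whose centers lie in one fiber. One usually concludes by showing that the pancakes are small. The large eigenvalues mentioned above obstruct this, and we allow large pancakes. A long direction of a pancake causes a loss only if a test function, which measures the distance to the fiber, is concave in that direction. We arrange that the long directions are selected while the point $X\sim\mu$ is still hidden by a noise built from the history of $(A_t)$. The main estimate (\ref{key}) shows that such directions can hardly be aligned with a prescribed function of $X$. Bounds on the size of the eigenvalues are used only at a very small initial time.

Several ingredients come from earlier work. Slowing down the localization in directions of large variance is Eldan's idea \cite{E13}. Steering it so that the barycenter ends in a given fiber is due to Klartag \cite{K18} in the holomorphic case; we use Gromov's Borsuk--Ulam theorem for this purpose. A related non-alignment principle, for the Stein kernel of the moment map, is the key inequality in \cite{M26}.

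The letters $C,c$ stand for positive universal constants which may vary between occurrences. We write $|\cdot|$ for the Euclidean or Hilbert--Schmidt norm and $\|\cdot\|$ for the operator norm. Inequalities between symmetric matrices are in the sense of quadratic forms, and $g$ is a standard Gaussian vector independent of everything else. For a matrix $H$, let $\wedge^mH$ be its $m$-th exterior power and let $H^{[m]}$ be the derivative of $\wedge^m(\Id+\varepsilon H)$ at $\varepsilon=0$. A flattening of a tensor is the matrix obtained by splitting its indices into two nonempty groups. The largest operator norm of a flattening is denoted by $\|\cdot\|_*$.

\section{Proofs}

We use three known facts.

First, Letwin \cite{L26} proved that $\mathrm{Var}\langle HX,X\rangle\leq8|H|^2$ for isotropic log-concave $X$ and symmetric $H$. By duality,
\begin{align}
\|\E X^{\otimes3}\|_*\leq\sqrt8,\qquad |\Cov(\langle HX,X\rangle,X\otimes X)|\leq8|H|.\label{let}
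\end{align}

Second, let $X\sim\mu_{\theta,B}$ with $B>0$. By Caffarelli's theorem \cite{C00} we may write $B^{1/2}X=U(g')$ with $U$ a $1$-Lipschitz map and $g'$ standard Gaussian. The Gaussian covariance identity then gives a random matrix $\tau$ with $\|\tau\|\leq1$ such that, for smooth Lipschitz $\phi$,
\begin{align}
\Cov(X,\phi(X))=\E\, B^{-1/2}\tau B^{-1/2}\nabla\phi(X).\label{stein}
\end{align}
Explicitly, $\tau=DU(ug'+\sqrt{1-u^2}g'')DU(g')^T$, where $u$ is uniform on $[0,1]$ and $g''$ is an independent copy of $g'$. In particular $A\leq B^{-1}$.

Third, a log-concave density $\rho$ on $\R^m$ with barycenter $b$ satisfies Fradelizi's inequality \cite{F97},
\begin{align}
\sup\rho\leq e^m\rho(b).\label{fra}
\end{align}

The next three lemmas are proved in the Appendix. A continuous martingale $W$ in $\R^n$ is called \emph{admissible} if
\[
d[W]_t=(\Id-N_t)dt,\qquad 0\leq N_t\leq\Id,\qquad \Tr N_t=k.
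\]

\begin{lemma}\label{BU}
Consider on a finite time interval an equation in $\R^d$,
\[
dY=\alpha(t,Y)dt+\sigma(t,Y)dW+\eta(t,Y)d[W],
\]
with deterministic initial value. Suppose that the interval splits into finitely many subintervals, on each of which the coefficients are given by bounded continuous functions. Let $\varphi:\R^d\to\R^k$ be bounded and continuous. Then there is a weak solution with $W$ admissible such that $\varphi(Y)$ is almost surely constant at the final time.
\end{lemma}

\begin{lemma}\label{ext}
Let $H_1,\dots,H_n$ be symmetric $n\times n$ matrices, and let $H$ be the tensor $((H_i)_{ab})$. Then $\sum_i(H_i^{[m]})^2\leq7m\|H\|_*^2$ on $\wedge^m\R^n$.
\end{lemma}

It is essential that the bound is linear in $m$. For ordinary tensor powers it would be quadratic.

For a matrix $\Gamma\geq0$, a \emph{$\Gamma$-pancake} is a compactly supported log-concave probability measure whose support has dimension at most $k$ and all of whose exponential tilts have covariance at most $\Gamma$.

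\begin{lemma}\label{pan}
Let $\nu$ be a $\Gamma$-pancake with barycenter $b$. Let $G\in C^2(\R^n)$, and let $J(x)\geq0$ be the negative part of the matrix $\nabla^2G(x)$. Then
\[
e^{G(b)}\leq C^k\int e^{G}\det(\Id+\Gamma J)\,d\nu.
\]
\end{lemma}

We also recall the calculus of the family (\ref{tilt}). For $H\geq0$ let
\[
\mathcal L_HF=\tfrac12\Tr(H\nabla_\theta^2F)+\langle Ha,\nabla_\theta F\rangle+\partial_BF[H].
\]
If $u$ solves $\frac12\Tr(H\nabla^2_\theta u)+\partial_Bu[H]=0$, then $\mathcal L_H(u/Z)=0$. Hence $\mathcal L_H$ annihilates the density of $\mu_{\theta,B}$, and $\mathcal L_HA=-AHA$. By \emph{localization with control $\sigma$} we mean
\begin{align}
dB=\sigma\,d[W]\,\sigma^T,\qquad d\theta=\sigma\,dW+(dB)a.\label{loc}
\end{align}
Under (\ref{loc}) the drift of $F(\theta,B)$ is $\mathcal L_HF$ with $H=\sigma(\Id-N)\sigma^T$. Thus $\mu_{\theta,B}$ is a martingale.

\begin{proof}[Proof of Theorem \ref{main}]
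Conditioning on a closed ball of measure at least $1/2$ at most doubles the measure and the covariance. After a dilation we may therefore assume that $\mu$ has compact support and $\Cov(\mu)\leq\Id$. Set
\[
L=\lceil\log_2\log(e^en/k)\rceil,\qquad s=L^4,\qquad q=2L+4,
\]
\[
t_j=\frac{2^{j-L}}{8s}\quad(0\leq j\leq L),\qquad t_{-1}=t_0.
\]
Then $\ell\leq L\leq3\ell$. A further parameter $T>1$ will tend to infinity. The argument has six parts.
\medskip

\noindent\textbf{1) Construction of the process}

The process is driven by an admissible $W$ and runs through five consecutive periods.

(a) On $[0,t_L]$, start from $\theta=0$, $B=0$ and let
\begin{align*}
&V_t=\Id+\frac1L\int_0^t\frac{A_u}{u\vee t_0}du,\qquad Q_t=(V_t+A_t/L)^{-1},\\
&dB_t=Q_tdt,\qquad d\theta_t=Q_t^{1/2}dW_t+Q_ta_tdt.
\end{align*}
Unlike in (\ref{loc}), $B$ grows here also in the directions where $W$ does not move. With $\tilde N=Q^{1/2}NQ^{1/2}$, the drift of $F(\theta,B)$ is
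\begin{align}
\mathcal L_QF-\tfrac12\Tr(\tilde N\nabla_\theta^2F).\label{drift}
\end{align}
We have $\|A^{1/2}Q^{1/2}\|^2\leq L$. The density $p$ of $\mu_{\theta,B}$ satisfies $\nabla^2_\theta p\geq-pA$, so its drift is at most $kLp/2$. Therefore
\begin{align}
\E\mu_{\theta_{t_L},B_{t_L}}\leq e^k\mu.\label{dom}
\end{align}

For $t_0\leq t\leq t_L$, operator convexity of the inverse gives
\begin{align}
B_t^{-1}\leq\frac1{t^2}\int_0^tQ_u^{-1}du\leq\frac{2V_t}t,\qquad\text{hence}\qquad Q_u\leq V_t^{-1}\leq\frac{2B_t}t\quad(u\geq t).\label{BV}
\end{align}
Integrating in $u$ shows that $B_t^{-1}\leq(2t_L/t)B_{t_L}^{-1}$. Define
\[
M_t=V_t+A_t,\qquad S_t=L^3\Big(t_0B_{t_0}^{-1}+\int_{t_0}^tB_u^{-1}du\Big).
\]
Since $\log(t_L/t_0)\leq L$, the two bounds on $B_t^{-1}$ yield
\begin{align}
S_t\leq4sV_t,\qquad S_t\leq\tfrac12B_{t_L}^{-1},\qquad t_0\leq t\leq t_L.\label{S}
\end{align}

(b) Consider the positive definite matrices
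\[
D_L=B_{t_L}^{-1}-S_{t_L},\qquad D_j=S_{t_{j+1}}-S_{t_j}\ \ (0\leq j<L),\qquad D_{-1}=(1-T^{-1})S_{t_0}.
\]
By (\ref{BV}), $D_j\leq\beta_jM_{t_j}$ with $\beta_L=16s$ and $\beta_j=2L^3$ for $j<L$. Note that $\sum_j\beta_j\leq20s$.

For $j=L,L-1,\dots,-1$ in this order, stage $j$ consists of running (\ref{loc}) for unit time with control $BD_j^{1/2}$. During this stage $d(B^{-1})=-D_j^{1/2}(\Id-N)D_j^{1/2}dt$. Let $\bar N_j$ be the time average of $N$ over the stage, and put
\[
\Gamma_j=D_j^{1/2}\bar N_jD_j^{1/2},\qquad\Gamma=\sum_{j=-1}^L\Gamma_j.
\]
The state $(\theta^{(j)},B^{(j)})$ at the end of stage $j$ satisfies
\begin{align}
(B^{(j)})^{-1}=S_{t_j}+\sum_{i\geq j}\Gamma_i\quad(j\geq0),\qquad(B^{(-1)})^{-1}=T^{-1}S_{t_0}+\Gamma.\label{Bj}
\end{align}
Since $|\bar N_j|^2\leq k$, we also have
\begin{align}
|M_{t_j}^{-1/2}\Gamma_jM_{t_j}^{-1/2}|\leq\beta_j\sqrt k.\label{Gj}
\end{align}

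(c) Continue (\ref{loc}) with control $\Id$ for time $T$. Call the resulting measure $\nu$ and its barycenter $b$.

(d) Put $z=b+\sqrt s\,\Delta W$, where $\Delta W$ is the increment of $W$ over the next unit of time.

(e) Start a new localization (\ref{loc}) from $\mu^z:=\mu_{z/s,\Id/s}$, and run it with control $\Id$ for time $T$. Call the resulting measure $\nu'$ and its barycenter $b'$.

After adjoining stopped copies of the coordinates to the state, (a)--(e) form one equation of the type in Lemma \ref{BU}. The functions $a$ and $A$ are bounded. For fixed $T$, the bounds above keep every matrix that we invert in a deterministic compact set of positive definite matrices. Thus the coefficients can be truncated without changing the solutions. Lemma \ref{BU} provides a solution for which $f(b')$ is almost surely constant, and we fix such a solution.
\medskip

\noindent\textbf{2) Exterior powers of the covariance process}

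Let $1\leq m\leq n$ and $l\geq1$. Write $\mathcal R(H)=(\wedge^mH)^{\otimes l}$, let $\mathcal R'$ be the derivative of this representation at $\Id$, and put $\bM_t=\mathcal R(M_t)$. We claim that in period (a)
\begin{align}
&d\bM=\bM^{1/2}\Big(\sum_i\bH_idW_i+\mathbf Ddt\Big)\bM^{1/2},\label{dM}\\
&\sum_i\bH_i^2\leq56Ll^2m,\qquad\mathbf D\leq\frac{lm}{L(t\vee t_0)}+4Ll\sqrt{km}+28Ll^2m,\nonumber
\end{align}
with symmetric $\bH_i$ and $\mathbf D$.

Write $M^{-1/2}(dM)M^{-1/2}=\sum_{i=1}^nH_idW_i+H_0dt$. The tensor $(H_i)_{i\geq1}$ is obtained from the third moment tensor of the isotropic image of $\mu_{\theta,B}$ by applying $A^{1/2}Q^{1/2}$ to one index and the contraction $A^{1/2}M^{-1/2}$ to the other two. By (\ref{let}) its norm $\|\cdot\|_*$ is at most $\sqrt{8L}$. We have $\bH_i=\mathcal R'(H_i)$. Lemma \ref{ext} and the Cauchy--Schwarz inequality over the $l$ factors give the first bound.

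Let $\bar X=X-a$ with $X\sim\mu_{\theta,B}$. Since $\nabla_\theta^2A$ is the fourth cumulant, (\ref{drift}) shows that the drift of $A$ equals
\[
-A(Q-\tilde N)A-\tfrac12\Cov(\langle\tilde N\bar X,\bar X\rangle,\bar X\otimes\bar X).
\]
The first term is nonpositive. By (\ref{let}), the second has Hilbert--Schmidt norm at most $4L\sqrt k$ after multiplication by $M^{-1/2}$ on both sides. Moreover $\dot V\leq M/(L(t\vee t_0))$. The map $\mathcal R'$ preserves order, $\mathcal R'(\Id)=lm$, and $\mathcal R'(H)\leq l\sqrt m|H|$ for symmetric $H$. Finally,
\[
\mathcal R(\Id+H)=\Id+\mathcal R'(H)+\tfrac12\mathcal R'(H)^2-\tfrac12\mathcal R'(H^2)+O(|H|^3),
\]
so the It\^o correction is at most $\frac12\sum_i\bH_i^2$. This proves (\ref{dM}).

Take $l=1$ and $p=2^{L+1}q$. We apply It\^o's formula to $\Tr\,\bM^p$, using $\Tr(\bM^i\bH\bM^{p-i}\bH)\leq\Tr(\bM^p\bH^2)$ and $M_0\leq2\Id$. This gives
\[
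\big(\E\|\wedge^mM_{t_0}\|^p\big)^{1/p}\leq\binom nm^{1/p}2^m\exp\big(m+4Lt_0\sqrt{km}+28Lpt_0m\big).
\]
Now $\binom nm\leq e^k(n/k)^m$, $p\geq\max(L,\log(n/k))$ and $Lpt_0\leq2$. Hence
\begin{align}
\big(\E\|\wedge^mM_{t_0}\|^{2q}\big)^{1/(2q)}\leq e^{C(m+k/L)}.\label{init}
\end{align}
\smallskip

\noindent\textbf{3) The main estimate}

From now on $l=2q$, so that $L\leq l\leq12L$. Let $\Psi:\R^n\to(\wedge^m\R^n)^{\otimes l}$ be any bounded Borel function, and put $\bar\Psi(\theta,B)=\int\Psi\,d\mu_{\theta,B}$. We prove that
\begin{align}
\E\big|\bM_{t_j}^{1/2}\bar\Psi(\theta^{(j)},B^{(j)})\big|^2\leq e^{Cl(m+k/L)}\sup|\Psi|^2,\qquad-1\leq j\leq L.\label{key}
\end{align}
For $j=-1$ this follows from (\ref{init}), so let $j\geq0$.

Fix for the moment $\theta$, matrices $P>B>0$ and a matrix $\bM>0$. Put $R=P-B$ and
\[
w=\theta+RX+R^{1/2}g,\qquad X\sim\mu_{\theta,B}.
\]
Expectation over these auxiliary variables is denoted by $\E'$. The conditional law of $X$ given $w$ is $\mu_{w,P}$. The density of $w$ is
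\[
\pi(w)=\gamma_R(w-\theta)Z(w,P)/Z(\theta,B),
\]
where $\gamma_R$ is the centered Gaussian density with covariance $R$. Define
\[
\psi(w)=\bM^{1/2}\bar\Psi(w,P),\qquad F(\theta,B,P,\bM)=\E'|\psi(w)|^2.
\]
All derivatives of $\psi$ are bounded, because $\mu$ has compact support. The function $F$ has the following properties:
\begin{align}
&F\geq|\bM^{1/2}\bar\Psi(\theta,B)|^2,\qquad\mathcal L_HF=0,\qquad\nabla^2_\theta F\geq-(R^{-1}+A)F,\label{F1}\\
&\partial_PF[H]=\E'|H^{1/2}\nabla\psi(w)|^2,\qquad H\geq0.\label{F2}
\end{align}
Matrices in front of $\nabla\psi$ act on the index of differentiation. The first property is Jensen's inequality. The next two follow from the formula for $\pi$, which gives $\mathcal L_H\pi=0$ and $\nabla_\theta^2\log\pi=-R^{-1}-A$. For (\ref{F2}), replacing $P$ by $P+\varepsilon H$ amounts to running the diffusion $\mathcal L_H$ from $(w,P)$ for time $\varepsilon$, and $\mathcal L_H\bar\Psi=0$.

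For $t_0\leq t\leq t_j$ let $P_t=S_t^{-1}$ and $F_t=F(\theta_t,B_t,P_t,\bM_t)$. By (\ref{S}),
\begin{align}
B_t\leq P_t/2,\qquad R_t^{-1}\leq2S_t\leq8sQ_t^{-1}.\label{R}
\end{align}
The drift of $F_t$ is a sum of four terms.

(i) By (\ref{drift}), (\ref{F1}) and (\ref{R}), the motion of $(\theta,B)$ contributes at most $\frac k2(8s+L)F\leq5ksF$.

(ii) The drift of $\bM$ contributes $\E'\langle\mathbf D\psi,\psi\rangle$, which is bounded by (\ref{dM}).

(iii) Since $\dot P=-L^3PB^{-1}P$, the motion of $P$ contributes $-L^3\mathcal E$, where
\[
\mathcal E=\E'|B^{-1/2}P\nabla\psi(w)|^2.
\]

(iv) The last term comes from the covariation of $\bM$ and $\theta$. For a smooth Lipschitz function $\Phi$, (\ref{stein}) gives
\begin{align*}
\nabla_\theta\E'\Phi(w)&=\E'(\Id+B^{-1/2}\tau B^{-1/2}R)\nabla\Phi(w)=B^{-1/2}\,\E'\,OB^{-1/2}P\nabla\Phi(w),
\end{align*}
where $O=(\Id-\tau)B^{1/2}P^{-1}B^{1/2}+\tau$. By (\ref{R}), $\|O\|\leq2$. Applying this identity to the entries of $\psi\otimes\psi$, we see that the covariation term equals
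\[
2\E'\sum_i\Big\langle\bH_i\psi,\big((\Id-N)Q^{1/2}B^{-1/2}OB^{-1/2}P\nabla\psi\big)_i\Big\rangle.
\]
By (\ref{BV}), $\|Q^{1/2}B^{-1/2}\|^2\leq2/t$. So this term is at most
\[
2(56Ll^2mF)^{1/2}(8\mathcal E/t)^{1/2}\leq L^3\mathcal E+\frac{448\,l^2m}{L^2t}F.
\]

The terms containing $\mathcal E$ cancel, and we obtain
\[
\frac d{dt}\E F_t\leq\Big(5ks+\frac{lm}{Lt}+4Ll\sqrt{km}+28Ll^2m+\frac{448\,l^2m}{L^2t}\Big)\E F_t.
\]
As $t_L=1/(8s)$ and $\log(t_L/t_0)\leq L$, the integral of the bracket over $[t_0,t_L]$ is at most $Cl(m+k/L)$. Also $F_{t_0}\leq\|\wedge^mM_{t_0}\|^l\sup|\Psi|^2$. By (\ref{init}),
\[
\E F_{t_j}\leq e^{Cl(m+k/L)}\sup|\Psi|^2.
\]

After time $t_j$, keep $P=S_{t_j}^{-1}$ and $\bM=\bM_{t_j}$ fixed and let only $(\theta,B)$ move. During the rest of period (a), (\ref{R}) remains valid and only the term (i) is present. Thus $\E F$ grows by a factor at most $e^{5kst_L}\leq e^k$. In period (b), (\ref{Bj}) shows that $B<P$ at all times before the end of stage $j$. By (\ref{F1}), $F$ is a bounded martingale during that time. The first inequality in (\ref{F1}) and continuity at the end of the stage give (\ref{key}).
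\medskip

\noindent\textbf{4) A determinant estimate}

Let $J(x)\geq0$ be any deterministic continuous matrix field with $|J(x)|\leq\sqrt k/s$. We show that
\begin{align}
\E\int\det(\Id+\Gamma J)^2d\nu\leq e^{Ck}.\label{det}
\end{align}
Write $\|\cdot\|_q$ for the $L^q$ norm under the probability $\E\int\cdot\,d\nu$. We use
\[
\det(\Id+\Gamma_jJ)=1+\sum_{m\geq1}\langle\wedge^m\Gamma_j,\wedge^mJ\rangle,\qquad|\wedge^mH|\leq\frac{|H|^m}{\sqrt{m!}}.
\]
Regard $\Psi=(\wedge^mJ)^{\otimes q}$ as a function with values in $(\wedge^m\R^n)^{\otimes2q}$. The matrix $\Gamma_j$ is known at the end of stage $j$, and $\mu_{\theta,B}$ is a martingale from then until the end of (c). Hence
\[
\|\langle\wedge^m\Gamma_j,\wedge^mJ\rangle\|_q^q=\E\Big\langle\bM_{t_j}^{-1/2}(\wedge^m\Gamma_j)^{\otimes q},\ \bM_{t_j}^{1/2}\bar\Psi(\theta^{(j)},B^{(j)})\Big\rangle.
\]
We bound the first factor by (\ref{Gj}) and the second by (\ref{key}). This gives
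\[
\|\langle\wedge^m\Gamma_j,\wedge^mJ\rangle\|_q\leq e^{C(m+k/L)}\frac{(\beta_jk/s)^m}{m!}.
\]
Summing over $m$, we get $\|\det(\Id+\Gamma_jJ)\|_q\leq\exp(Ck/L+C\beta_jk/s)$. For positive semidefinite matrices,
\[
\det(\Id+\Gamma J)\leq\prod_j\det(\Id+\Gamma_jJ).
\]
There are $q/2$ factors and $\sum_j\beta_j\leq20s$, so H\"older's inequality gives (\ref{det}).
\medskip

\noindent\textbf{5) Passage to the limit}

An average of the matrices $N_t$ has at most $k$ eigenvalues larger than $k/(k+1)$. So each of the periods (c) and (e) makes $B$ at least $T/(k+1)$ on a subspace of codimension $k$. Consequently, the covariance matrices of $\nu$ and $\nu'$ have at most $k$ eigenvalues above $(k+1)/T$. All exponential tilts of $\nu$ have covariance at most $\Gamma+S_{t_0}/T$, and those of $\nu'$ have covariance at most $s\Id$.

In period (d), add $\int N^{1/2}dW'$ to $\Delta W$, where $W'$ is an independent Brownian motion. The sum is a standard Gaussian vector independent of $b$, and the added vector has second moment $k$. So for every $1$-Lipschitz function $h$,
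\begin{align}
\E h(b+\sqrt sg)\leq\E h(z)+\sqrt{ks}.\label{lip}
\end{align}

The matrices $\Gamma$ and $S_{t_0}$, the constant $f(b')$ and $\E|z|^2$ are bounded uniformly in $T$. The measures $\nu,\nu'$ live on a fixed compact set. We take a limit in law of $(\nu,\Gamma,z,\nu')$ along a sequence $T\to\infty$ and keep the same notation. In the limit:
\begin{itemize}
\item $\nu$ is a $\Gamma$-pancake, $\E\nu\leq e^k\mu$ by (\ref{dom}), and (\ref{det}) and (\ref{lip}) hold for all $J$ and $h$ as above;
\item $\nu'$ is an $s\Id$-pancake, $\E[\nu'\,|\,z]=\mu^z$, and $b'$ lies almost surely in a fixed fiber $\Sigma$ of $f$.
\end{itemize}
Let $\mathcal Z$ be the set of $\zeta\in\R^n$ for which $\mu^\zeta$ is a mixture of $s\Id$-pancakes with barycenters in $\Sigma$. Then $z\in\mathcal Z$ almost surely.
\medskip

\noindent\textbf{6) The neighborhoods of $\Sigma$}

We first show that $\mathcal Z$ has a large neighborhood. Let
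\[
h=\mathrm{dist}(\cdot,\mathcal Z),\qquad G(x)=-\sqrt{k/s}\ \E h(x+\sqrt sg).
\]
By (\ref{lip}), $\E G(b)\geq-k$. Also $\nabla^2G(x)=-(\sqrt k/s)\,\E\nabla h(x+\sqrt sg)\otimes g$, so Bessel's inequality gives $|\nabla^2G|\leq\sqrt k/s$. Now Lemma \ref{pan}, the Cauchy--Schwarz inequality and (\ref{det}) yield
\[
e^{-k}\leq\E e^{G(b)}\leq C^k\,\E\int e^G\det(\Id+\Gamma J)d\nu\leq e^{Ck}\Big(\int e^{2G}d\mu\Big)^{1/2}.
\]
Let $X\sim\mu$ and $X'=X+\sqrt sg$. By Jensen's inequality there is a universal $C_1\geq1$ with $\E\exp(-2\sqrt{k/s}\,h(X'))\geq e^{-C_1k}$. It follows that
\begin{align}
\mathbb P\big(h(X')<C_1\sqrt{ks}\big)\geq\tfrac12e^{-C_1k}.\label{coarse}
\end{align}

Next fix $0<r\leq\sqrt{ks}$. An $s\Id$-pancake $\nu'$ gives mass at least $3/4$ to the ball of radius $2\sqrt{ks}$ around its barycenter $b'$. By (\ref{fra}) and log-concavity, its density on its affine hull satisfies $\rho(b'+\delta u)\geq e^{-k}\rho(b'+u)$ for $0\leq\delta\leq1$. Therefore
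\[
\nu'(|x-b'|\leq r)\geq\kappa:=\frac34\Big(\frac r{2e\sqrt{ks}}\Big)^k.
\]

Let $\zeta\in\mathcal Z$ and $|\zeta'-\zeta|\leq C_1\sqrt{ks}$. Put $\xi=(\zeta'-\zeta)/s$, and let $a$ be the barycenter of $\mu^\zeta$. Then
\[
\mu^{\zeta'}(\Sigma_r)=\frac{\int_{\Sigma_r}e^{\langle\xi,x-a\rangle}d\mu^\zeta}{\int e^{\langle\xi,x-a\rangle}d\mu^\zeta}.
\]
All tilts of $\mu^\zeta$ have covariance at most $s\Id$, so the denominator is at most $e^{s|\xi|^2/2}\leq e^{C_1^2k/2}$. For the numerator we decompose $\mu^\zeta$ into pancakes centered on $\Sigma$. Their barycenters average to $a$, so the numerator is at least
\[
\kappa\,e^{-r|\xi|}\,\E e^{\langle\xi,b'-a\rangle}\geq\kappa\,e^{-C_1k}.
\]
Thus $\mu^{\zeta'}(\Sigma_r)\geq e^{-Ck}\kappa$. Since $\mu^{X'}$ is the conditional law of $X$ given $X'$, (\ref{coarse}) implies
\[
\mu(\Sigma_r)=\E\mu^{X'}(\Sigma_r)\geq\Big(\frac{cr}{\sqrt{ks}}\Big)^k,\qquad0<r\leq\sqrt{ks}.
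\]
As $\ell^2\leq\sqrt s\leq9\ell^2$, this is (\ref{waist}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{body}]
The uniform measure on $K$ has covariance $L_K^2\Id$, and $L_K\leq C$ by \cite{KL25}. After translating and scaling, Theorem \ref{main} gives a fiber with
\[
\mathrm{Vol}_n(\Sigma_r)\geq\Big(\frac{cr}{L_K\ell^2\sqrt k}\Big)^k
\]
for all small $r$. It remains to use $\omega_k\leq(C/\sqrt k)^k$.
\end{proof}

\begin{remark}
The dimension enters the proof only through (\ref{init}), which is a moment bound of the kind studied in \cite{G25}. It requires $t_0$ to be smaller than $1/\log(n/k)$. The remaining steps lose a power of the number $L$ of dyadic scales between $t_0$ and $t_L$. This is the origin of the factor $\ell^2$ that separates Corollary \ref{body} from (\ref{conj}).
\end{remark}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{BU}]
For $k=n$ take $W=0$, so assume $k<n$. We use Gromov's Borsuk--Ulam theorem \cite{G03} in the form established in the proof of \cite[Theorem 3.1]{K17}:
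\begin{quote}
For every $r\geq1$ and every continuous $\Phi:(S^k)^r\to\R^k$ there are maps $u_i:\{\pm1\}^{i-1}\to S^k$ such that
\[
\Phi\big(\varepsilon_1u_1,\ \varepsilon_2u_2(\varepsilon_1),\ \dots,\ \varepsilon_ru_r(\varepsilon_1,\dots,\varepsilon_{r-1})\big)
\]
does not depend on $\varepsilon\in\{\pm1\}^r$.
\end{quote}

A block of $n-k$ points $x_i\in S^k$ determines orthonormal vectors $v_1,\dots,v_{n-k}$ of $\R^n$ as follows. Let $E_1:\R^{k+1}\to\R^n$ be the standard inclusion, and put $v_i=E_ix_i$. For $i<n-k$, let $E_{i+1}$ be the isometric embedding which agrees with $E_i$ on $x_i^\perp$ and sends $x_i$ to the basis vector $e_{k+1+i}$. The vector $v_i$ is continuous in $x_1,\dots,x_i$ and odd in $x_i$.

Take a partition of the time interval that contains the endpoints of the given subintervals. To a step of length $\delta$ assign one block, and set
\[
\Delta W=\sqrt\delta\sum_iv_i,\qquad\Delta U=\delta\sum_iv_i\otimes v_i,\qquad\Delta Y=\alpha\delta+\sigma\Delta W+\eta\Delta U,
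\]
with the coefficients evaluated at the beginning of the step. The final value of $\varphi(Y)$ is a continuous function of all the points $x_i$. Apply the theorem to this function, and let the signs $\varepsilon_i$ be independent and symmetric. Then the final value of $\varphi(Y)$ is constant. Both $W$ and $W\otimes W-U$ are martingales, and each $\Delta U/\delta$ is an orthogonal projection of rank $n-k$.

Let the mesh tend to zero. The increments are $O(\sqrt\delta)$ and their conditional means are $O(\delta)$. So the laws of $(Y,W,U)$ are tight and their limit points are continuous processes. In any limit $W$ is a martingale with $[W]=U$. It is admissible, because the conditions on $N$ define a closed convex set. The equation passes to the limit by the convergence theorem for stochastic integrals \cite{KP91}, and the final value of $\varphi(Y)$ remains constant.
\end{proof}

\begin{proof}[Proof of Lemma \ref{ext}]
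We start with a remark on contractions. Let $U''$ be obtained by contracting a nonempty set of indices of a tensor $U$ with indices of a tensor $U'$, each tensor keeping a free index. Then
\begin{align}
\|U''\|_*\leq\|U\|_*\|U'\|_*.\label{contr}
\end{align}
Indeed, split the free indices into inputs and outputs. After possibly exchanging $U$ and $U'$, the tensor $U$ has an input and $U'$ has an output. The flattening of $U''$ is then a product of flattenings of $U$ and $U'$, each tensored with an identity.

Let $\iota_a$ be interior multiplication by $e_a$ on the exterior algebra. These operators anticommute, $\iota_a\iota_b^*+\iota_b^*\iota_a=\delta_{ab}$, and $H^{[m]}=\sum H_{ab}\iota_a^*\iota_b$ for any matrix $H$. For a $4$-tensor $U$, set
\[
\hat U=\sum_a\iota_a^*R_a,\qquad R_a=\sum_{b,c,d}U_{abcd}\,\iota_b^*\iota_c\iota_d.
\]
Let $\beta$ be the largest norm of $\hat U$ on $\wedge^m\R^n$ over all $U$ with $\|U\|_*\leq1$. We bound $\beta$ by the anticommutator trick that Christiansen \cite{C24} uses for Hilbert--Schmidt estimates. For unit vectors $\phi,\psi\in\wedge^m\R^n$ we have $\sum_a|\iota_a\phi|^2=m$, and so
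\[
\langle\phi,\hat U\psi\rangle^2\leq m\sum_a\langle\psi,(R_a^*R_a+R_aR_a^*)\psi\rangle.
\]
In $R_a^*R_a$ and $R_aR_a^*$, move all starred operators to the left. The two terms of degree six cancel, since $R_a$ has odd degree. There remain five terms of degree four and two of degree two. After summation over $a$, their coefficients are contractions of two copies of $U$ along two and three indices, respectively. By (\ref{contr}), each term of degree four has norm at most $\beta$, and each term of degree two has norm at most $m$. Therefore $\beta^2\leq m(5\beta+2m)$, which gives $\beta\leq6m$.

Finally,
\[
\sum_i(H_i^{[m]})^2=\Big(\sum_iH_i^2\Big)^{[m]}+\hat U,\qquad U_{abcd}=\sum_i(H_i)_{ad}(H_i)_{bc}.
\]
By (\ref{contr}), the right side is at most $(m+6m)\|H\|_*^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{pan}]
We use the Alexandrov--Bakelman--Pucci contact argument, with the Cram\'er transform of $\nu$ as a barrier. We may assume that $b=0$ and that $\nu$ has a density $\rho$ on a subspace $\R^m$ with $1\leq m\leq k$. Let $\Lambda$ be the logarithmic Laplace transform of $\nu$ on $\R^m$, and let $\Lambda^*$ be its Legendre transform. Then $\Lambda^*\geq\Lambda^*(0)=0$. The function $\Lambda^*$ is smooth on the interior $\Omega$ of the support and tends to infinity at $\partial\Omega$.

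For $x\in\Omega$, let $\nu_x$ be the exponential tilt with barycenter $x$. Its covariance is $A_x=(\nabla^2\Lambda^*(x))^{-1}$, its entropy relative to $\nu$ is $\Lambda^*(x)$, and its density at $x$ is $\rho(x)e^{\Lambda^*(x)}$. We need three estimates:
\begin{align}
\det A_x^{-1}\leq C^m\rho(x)^2e^{2\Lambda^*(x)},\qquad
\int e^{-2\Lambda^*}\leq\frac{4^m}{\sup\rho},\qquad
\int e^{-2\Lambda(2w)}dw\geq c^m\sup\rho.\label{three}
\end{align}

The first follows from (\ref{fra}), since any density with covariance $A_x$ has supremum at least $c^m(\det A_x)^{-1/2}$.

For the second, consider the convex function $\phi=\frac12\log(\sup\rho/\rho)$. Log-concavity gives $\int e^\phi d\nu\leq2^m$. The entropy inequality and Jensen's inequality then give $\Lambda^*(x)\geq\phi(x)-m\log2$, and we integrate.

For the third, let $K=\{2\Lambda^*\leq m\}$. By convexity, the Legendre transform $v\mapsto2\Lambda(v/2)$ of $2\Lambda^*$ is at most $m$ on $mK^\circ$. By the Bourgain--Milman inequality \cite{BM87},
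\[
\int e^{-2\Lambda^*}\int e^{-2\Lambda(v/2)}dv\geq e^{-2m}m^m\,\mathrm{Vol}_m(K)\,\mathrm{Vol}_m(K^\circ)\geq c^m.
\]
Together with the second estimate, this gives the third.

For $w\in\R^m$, let $x\in\Omega$ maximize $G/4-\Lambda^*+\langle w,\cdot\rangle$. Then $w=\Theta(x)$, where $\Theta=\nabla(\Lambda^*-G/4)$ on $\R^m$. Moreover $D\Theta(x)\geq0$. Since $A_x\leq\Gamma$,
\[
0\leq\det D\Theta(x)\leq\det A_x^{-1}\cdot\det(\Id+\Gamma J(x)).
\]
Comparing the values at $x$ and at $0$, we also get
\[
G(x)-G(0)\geq4\Lambda^*(x)-4\langle w,x\rangle\geq2\Lambda^*(x)-2\Lambda(2w).
\]
The map $\Theta$ sends the set of these maximizers onto $\R^m$. By the area formula and (\ref{three}),
\[
c^m\sup\rho\leq\int e^{-2\Lambda(2w)}dw\leq C^m\int_\Omega e^{G-G(0)}\det(\Id+\Gamma J)\,\rho^2\,dx.
\]
Dividing by $\sup\rho$ completes the proof.
\end{proof}

\end{document}
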